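# Existence of Optimal Programs in the RSS Model without Concavity: A Sharp Threshold under a Dominant Technique

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the undiscounted discrete-time model of Robinson, Solow and Srinivasan with a continuous, strictly increasing, possibly nonconcave utility function. Suppose that one type of machine $\sigma$ has both the largest output per worker and the largest output per unit of construction labor. Let $a_\sigma$ be its labor cost and $d$ the depreciation rate. We prove that optimal programs in the sense of Brock exist for all utility functions and all initial stocks if and only if $a_\sigma(1-d)\le 1$. Above this threshold, there is a smooth utility function for which only countably many stocks of $\sigma$-machines admit an optimal program. On either side of it, existence holds after adding $\lambda c$ to the utility of consumption $c$, for all but countably many $\lambda\ge0$. Strictly below it, if $d<1$ and two parameter relations are excluded, every continuous self-map of the Cantor set governs long-run optimal consumption at every second period, for some smooth utility function. Finally, for any technology with $d<1$, overtaking optimal programs can exist only if the golden rule maximizes long-run average utility.

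**Keywords:** choice of technique; good program; optimal program; Stiglitz production program; weakly maximal program

**MSC:** 49J99; 91B62

## 1. Introduction and Preliminaries

The model of Robinson [2], Solow [3] and Srinivasan [4] (the RSS model) describes a planner who divides labor between building machines and operating them. Following Stiglitz [5], Khan and Mitra [6] analyzed it without discounting. For concave utility, they obtained optimal programs by the method of Gale [7] and Brock [8], which rests on prices supporting the golden rule. Khan and Piazza [9] weakened concavity to a support condition at the golden rule.

Without such a condition, fluctuating consumption may be better than any constant consumption, and this method is not available. Zaslavski [10,11] proved that good programs which cannot be improved on any finite interval still exist. In [1], he showed that if one type of machine is the most effective, then such programs can be chosen to invest only in that type. The results of [1] on optimality over the whole infinite horizon (its Proposition 6 and Theorem 6) take an optimal program as given.

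In this paper, we determine exactly which of the technologies considered in [1] guarantee that an optimal program exists. Existence without concavity was also studied by Khan and Zaslavski [12]; see also [11]. We have not been able to compare their hypotheses with ours, and for a single type of machine our sufficient condition may overlap with their results. To our knowledge, the necessity of the condition and Theorems 5–7 below are new.

We write $uv$ for the inner product in $R^n$, $e(i)$ for the $i$th unit vector, and $e=(1,\dots,1)$. Inequalities, minima and positive parts $u_+$ of vectors are taken coordinatewise.

Fix $a,b\in R^n$ with positive coordinates and $d\in(0,1]$. A machine of type $i$ is built by $a_i$ units of labor. With one worker, it produces $b_i$ units of the consumption good. A *program* is a sequence $P=\{x(t),y(t)\}_{t=0}^\infty$ in $R^n_+\times R^n_+$ such that, for all $t$,

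$$z(t):=x(t+1)-(1-d)x(t)\ge0,\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le1. \tag{1}$$

Programs on finite intervals are defined in the same way. A program is determined by $x(0)$ and the controls $y,z$. It is bounded, because $z_i(t)\le 1/a_i$.

A *utility function* is a continuous strictly increasing function $w:[0,\infty)\to[0,\infty)$. Set

$$c(t)=by(t),\qquad S_T(P)=\sum_{t=0}^{T-1}w(c(t)).$$

The following result of [10] is restated in [1] (Proposition 3, Theorem 3 and Equation (8)).

**Theorem 1.** *There is a number $\mu=\mu(w)>w(0)$ such that, for every program $P$, the sequence $S_T(P)-T\mu$ either is bounded or tends to $-\infty$. The first alternative holds for some program from every initial stock.*

Programs satisfying the first alternative are called *good*. Clearly,

$$\mu(w)=\sup_P\limsup_{T\to\infty}S_T(P)/T. \tag{2}$$

In the next definitions, $P'$ has the same initial stock as $P$.

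- $P'$ *strictly overtakes* $P$ if $\liminf_{T}(S_T(P')-S_T(P))>0$.
- $P$ is *optimal* if no program strictly overtakes it.
- $P$ is *overtaking optimal* if $\limsup_T(S_T(P')-S_T(P))\le0$ for all $P'$.
- $P$ is *weakly maximal* if $S_T(P)\ge S_T(P')$ for every $T$ and every program $P'$ on $[0,T]$ with $x'(T)\ge x(T)$.

The terms "optimal" and "weakly maximal" are used as in [1]. Brock [8] uses the second term for what is here called optimal.

Every optimal program is good, by Theorem 1. It is also weakly maximal, since an improvement on $[0,T]$ can be continued with the original controls.

Given a type $\sigma$, a *Stiglitz production program* is one with $z_i(t)=0$ for all $i\ne\sigma$ and all $t$.

**Theorem 2** ([1], Theorem 5). *Suppose that $b_\sigma/a_\sigma\ge b_i/a_i$ and $a_\sigma\ge a_i$ for all $i$. Then from every initial stock there is a good weakly maximal Stiglitz production program.*

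## 2. The Main Results

In Theorems 3–6, we assume that there is a type $\sigma$ such that

$$b_\sigma\ge b_i\quad\text{and}\quad b_\sigma/a_\sigma\ge b_i/a_i,\qquad i=1,\dots,n. \tag{A}$$

This follows from the hypothesis of Theorem 2, and it always holds in the two-sector model ($n=1$). As in [6], set

$$\xi=1/a_\sigma-(1-d).$$

**Theorem 3.** *Assume (A) and $a_\sigma(1-d)\le1$. Then, for every utility function:*

*(i) a Stiglitz production program is optimal if and only if it is good and weakly maximal;*

*(ii) from every initial stock there is an optimal Stiglitz production program.*

**Theorem 4.** *Assume (A) and $a_\sigma(1-d)>1$. Then there is a $C^\infty$ utility function with positive derivative such that an optimal program starting from $ke(\sigma)$ exists for at most countably many $k\ge0$.*

**Corollary 1.** *Under (A), optimal programs exist for all utility functions and all initial stocks if and only if $a_\sigma(1-d)\le1$.*

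The threshold is the condition $\xi\ge0$. At full employment and full use of capacity, the next stock of $\sigma$-machines is then a nonincreasing function of the present stock. We show that a program can strictly overtake a good weakly maximal Stiglitz production program only by eventually staying uniformly below it. When $\xi\ge0$, this is impossible.

Banerjee and Mitra [13] proved a related equivalence of optimality criteria in one-sector models. The mechanism behind Theorem 4 is a cyclical version of Gale's cake-eating example [7]. The non-existence examples in [14,15] concern the stronger criterion of overtaking optimality.

The next result shows that non-existence is exceptional.

**Theorem 5.** *Assume (A), and let $w$ be a utility function. For all but countably many $\lambda\ge0$, assertions (i) and (ii) of Theorem 3 hold for $w_\lambda(c)=w(c)+\lambda c$, whatever the value of $a_\sigma(1-d)$.*

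Theorem 3 is not a consequence of a hidden steady-state or periodic turnpike. In its range, the long-run behavior can be prescribed almost at will.

**Theorem 6.** *Assume (A), $d<1$, $\xi>0$, $\xi\ne1$ and $(1-d)\xi\ne1$. Let $Z$ be a nonempty compact totally disconnected metric space, and let $f:Z\to Z$ be continuous. Then there are a $C^\infty$ utility function with positive derivative and continuous maps $\varphi,\psi:Z\to(0,b_\sigma)$, with $\varphi$ injective, such that the sequences*

$$c^\zeta(2k)=\varphi(f^k\zeta),\qquad c^\zeta(2k+1)=\psi(f^k\zeta),\qquad k\ge0,\ \zeta\in Z,$$

*have the following properties:*

*(i) each $c^\zeta$ is the consumption sequence of an optimal Stiglitz production program;*

*(ii) for every good program, each pointwise limit of sequences $c(t_j+\cdot)$ with $t_j\to\infty$ equals $c^\zeta(\cdot)$ or $c^\zeta(\cdot+1)$ for some $\zeta\in Z$.*

If $f$ is the full shift, we obtain chaotic optimal programs. If $f$ has no periodic points, then no good program is asymptotically periodic.

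The indeterminacy theorem of Boldrin and Montrucchio [16] and the chaotic RSS programs of Khan and Mitra [17] rely on discounting. In Theorem 6 there is no discounting, the technology is given, and only an increasing function of one variable is chosen.

Our last result does not need (A). It explains why we use Brock's criterion. Let

$$\hat c=\max_i\, b_i/(1+da_i)$$

be the golden-rule consumption.

**Theorem 7.** *Let $d<1$, and let the technology and the utility function be otherwise arbitrary. If there is an overtaking optimal program from some initial stock, then $\mu=w(\hat c)$.*

## 3. Auxiliary Results

Throughout, $\theta=1-d$ and $0^0=1$. In Sections 3–7, we assume (A), write $\alpha=a_\sigma$, and choose the unit of the consumption good so that $b_\sigma=1$. Then

$$b_i\le1,\qquad \alpha b_i\le a_i,\qquad i=1,\dots,n. \tag{3}$$

**Lemma 1.** *From every initial stock there is a good weakly maximal Stiglitz production program.*

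**Proof.** Replace each $a_i$ by $\min\{a_i,\alpha\}$. By (3), the new technology satisfies the hypothesis of Theorem 2. It admits all the old programs and has the same Stiglitz production programs. Hence the program given by Theorem 2 is feasible and weakly maximal for the old technology. It attains the new value of $\mu$, which by (2) is at least the old one. So the two values agree, and the program is good. □

The next lemma is a version of the substitution argument in [1] (Lemma 2).

**Lemma 2.** *For every program $P$ there is a Stiglitz production program $P'$ with the same initial stock and the same consumption such that $az'(t)+ey'(t)=1$ for all $t$.*

**Proof.** Set $v(t)=\min\{y(t),\theta^tx(0)\}$ and

$$y'(t)=v(t)+\big(b(y(t)-v(t))\big)e(\sigma),\qquad z'(t)=\alpha^{-1}(1-ey'(t))e(\sigma).$$

Then $by'(t)=by(t)$. By (3), $ey'(t)\le ey(t)$, and so $z'_\sigma(t)\ge\alpha^{-1}az(t)\ge bz(t)$. Therefore $x'(t)=\theta^tx(0)+r(t)e(\sigma)$, where

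$$r(t)\ge b(x(t)-\theta^tx(0))\ge b(y(t)-v(t)).$$

Thus $y'(t)\le x'(t)$. □

**Lemma 3.** *Let $P$ be good and weakly maximal, and let $P'$ be a program with the same initial stock. If $t_j\to\infty$ and $(x(t_j)-x'(t_j))_+\to0$, then*

$$\liminf_{j\to\infty}\,(S_{t_j}(P)-S_{t_j}(P'))\ge0.$$

**Proof.** Since $P$ is good and $\mu>w(0)$, there are $N\ge1$ and $\gamma>0$ such that any $N$ consecutive periods contain a period $s$ with $ey(s)\ge\gamma$. Fix $\eta\in(0,1)$ and put $\delta=\eta\gamma/(ae)$. Let $t=t_j$ be so large that $x'(t)\ge x(t)-\delta e$.

Follow $P'$ up to time $t$. For $t\le s<t+N$, use the controls

$$\tilde y(s)=(1-\eta)(y(s)-\delta e)_+,\qquad \tilde z(s)=z(s)+\eta\,\frac{ey(s)}{ae}\,e.$$

The labor constraint holds. Also $\tilde x(s)\ge0$ and $\tilde x(s)\ge x(s)-\theta^{s-t}\delta e$, so $\tilde y(s)\le\tilde x(s)$. In at least one of these periods, the additional investment is at least $\delta e$. Hence

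$$\tilde x(t+N)-x(t+N)\ge-\theta^N\delta e+\theta^{N-1}\delta e\ge0.$$

Moreover, $b\tilde y(s)\ge c(s)-\eta-\delta\, be$. By the uniform continuity of $w$ on $[0,1]$, the utility lost in these $N$ periods, relative to $P$, is at most $\omega(\eta)$. Here $\omega(\eta)$ is independent of $j$ and tends to zero with $\eta$. Weak maximality gives

$$S_{t+N}(P)\ge S_t(P')+S_{t+N}(P)-S_t(P)-\omega(\eta).$$

Let $j\to\infty$ and then $\eta\to0$. □

**Lemma 4.** *If $P$ is a good weakly maximal Stiglitz production program, then*

$$\liminf_{t\to\infty}\,(x_\sigma(t)-y_\sigma(t))=0.$$

**Proof.** Suppose that $x_\sigma(t)-y_\sigma(t)\ge\epsilon>0$ for all $t\ge t_0$. Since $x_\sigma(t)$ does not tend to zero, there is $s\ge t_0$ with $z_\sigma(s)>0$. Let $\eta=\min\{\epsilon,\alpha\epsilon,\alpha z_\sigma(s)\}$. Increase $y_\sigma(s)$ by $\eta$, decrease $z_\sigma(s)$ by $\eta/\alpha$, and keep all other controls. For $t>s$, the new stock satisfies

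$$x'(t)=x(t)-\theta^{t-s-1}(\eta/\alpha)e(\sigma)\ge y(t).$$

Thus we obtain a program $P'$ with $x(t)-x'(t)\to0$. For $T>s$,

$$S_T(P')-S_T(P)=w(c(s)+\eta)-w(c(s))>0.$$

This contradicts Lemma 3. □

**Lemma 5.** *Let $P$ be a good weakly maximal Stiglitz production program which is not optimal. Then there is a good Stiglitz production program $P'$ with $az'(t)+ey'(t)=1$ for all $t$ and*

$$\liminf_{t\to\infty}\,(x_\sigma(t)-x'_\sigma(t))>0. \tag{4}$$

**Proof.** Some program $P'$ strictly overtakes $P$, and it is good by Theorem 1. By Lemma 2, we may assume that it is a Stiglitz production program with full employment. Then $x'_i(t)=x_i(t)$ for $i\ne\sigma$. If (4) failed, Lemma 3 would contradict the strict overtaking. □

## 4. Proofs of Theorems 3 and 5

Optimal programs are good and weakly maximal. In view of Lemma 1, it suffices in both theorems to show that programs $P,P'$ as in Lemma 5 cannot exist. Suppose that they do, and put $\Delta(t)=x_\sigma(t)-x'_\sigma(t)$.

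Along both programs, the stocks of all types $i\ne\sigma$ tend to zero. Hence, as $t\to\infty$,

$$x_\sigma(t+1)\le\theta x_\sigma(t)+\frac{1-y_\sigma(t)}{\alpha},\qquad x'_\sigma(t+1)=\theta x'_\sigma(t)+\frac{1-y'_\sigma(t)}{\alpha}+o(1). \tag{5}$$

Also $c(t)=y_\sigma(t)+o(1)$ and $c'(t)=y'_\sigma(t)+o(1)$.

**Proof of Theorem 3.** From (5) and $y'_\sigma\le x'_\sigma$, we obtain

$$x_\sigma(t+1)\le\frac1\alpha-\xi x_\sigma(t)+\frac{x_\sigma(t)-y_\sigma(t)}{\alpha},\qquad x'_\sigma(t+1)\ge\frac1\alpha-\xi x'_\sigma(t)+o(1).$$

Subtraction gives

$$\Delta(t+1)+\xi\Delta(t)\le\alpha^{-1}(x_\sigma(t)-y_\sigma(t))+o(1).$$

Since $\xi\ge0$, the lower limit of the left-hand side is positive by (4). The lower limit of the right-hand side is zero by Lemma 4. This contradiction proves Theorem 3. □

**Proof of Theorem 5.** We use a differentiability argument familiar from the theory of minimizing measures [18,19]. By (2), the function $M(\lambda)=\mu(w_\lambda)$ is convex. So it is differentiable at all but countably many $\lambda>0$. Fix a point of differentiability $\lambda$.

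Let $C_T=T^{-1}\sum_{t<T}c(t)$ be the average consumption of a program which is good for $w_\lambda$. Applying (2) to $w_{\lambda+s}$, with $|s|<\lambda$, gives

$$\limsup_{T\to\infty}\,sC_T\le M(\lambda+s)-M(\lambda).$$

Divide by $|s|$ and let $s\to0$ from each side. We obtain $C_T\to M'(\lambda)$. Thus all good programs have the same long-run average consumption.

On the other hand, averaging (5) and using the boundedness of the stocks gives

$$C'_T-C_T\ge\frac{\alpha d}{T}\sum_{t<T}\Delta(t)+o(1).$$

By (4), the right-hand side has a positive lower limit. This contradiction proves Theorem 5. □

## 5. Auxiliary Results for Theorems 4 and 6

By (3), $\hat c=1/(1+\alpha d)$. Put

$$\bar Y=1-\hat c,\qquad \kappa=-\xi=\theta-1/\alpha,\qquad \rho=\theta\kappa.$$

We measure stock and consumption as deviations from $\hat c$. A *step* is a pair $(X,Y)$ with

$$-\hat c\le Y\le\min\{X,\bar Y\}.$$

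It leads from $X$ to

$$X^+=\theta X-Y/\alpha.$$

In particular, $X^+=\kappa X$ when $Y=X$. A *path* is a sequence of steps $(X_t,Y_t)$ with $X_{t+1}=X_t^+$. Paths are bounded.

Every path defines the Stiglitz production program

$$x(t)=(\hat c+X_t)e(\sigma),\qquad y(t)=(\hat c+Y_t)e(\sigma).$$

Conversely, (1) and (3) imply that every program satisfies

$$c(t)\le\min\{bx(t),1\},\qquad bx(t+1)\le\theta\, bx(t)+(1-c(t))/\alpha.$$

Hence $X_0=bx(0)-\hat c$ and $Y_t=c(t)-\hat c$ define a path, and

$$X_t\ge bx(t)-\hat c\quad\text{for all }t. \tag{6}$$

It follows that a program from $ke(\sigma)$ is optimal if and only if its path is optimal among the paths from $X_0=k-\hat c$. Tails of optimal paths are optimal.

**Lemma 6.** *Let $W:R\to R$ be continuous, and $C^\infty$ with positive derivative on $R\setminus\{0\}$. Let $E\subset R\setminus\{0\}$ be compact. Then there is $g\in C^\infty(R)$ with $g'>0$, $g=W$ on $E$, and $g<W$ outside $E$. If $E$ is a finite union of intervals, then $g$ can be chosen real analytic outside $E$.*

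**Proof.** Choose a smooth function $\chi\ge0$ with zero set $E$ and $|\chi'|\le1/2$. Let $g_1(Y)=W(Y-\chi(Y))$. Then $g_1\le W$, with equality exactly on $E$. The function $g_1$ is smooth with positive derivative except at the single point $Y_*$ where $Y_*=\chi(Y_*)$. This point is not in $E$.

Take $\epsilon>0$ with $g_1(Y_*+\epsilon)<W(Y_*-\epsilon)$. Smoothing $g_1$ inside $(Y_*-\epsilon,Y_*+\epsilon)$, while keeping the derivative positive, gives $g$.

For the last assertion, we use Whitney's approximation theorem ([20], Lemma 6). It states that, for a smooth function on an open set and a positive continuous function $\epsilon(Y)$ on that set, there is an analytic function whose derivatives of orders $0\le j\le1/\epsilon(Y)$ differ from the given ones by less than $\epsilon(Y)$ at each $Y$. Apply it on $R\setminus E$ with $\epsilon<\min\{1,g',W-g\}$. Since $\epsilon\to0$ at the boundary of $E$, the resulting function is smooth on $R$ and has all the required properties. □

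Both constructions use a nonlinear form of the value-loss method of [7,8]; compare the subactions in [19]. We choose a continuous nondecreasing function $V$ and a function $W$ as in Lemma 6 such that $W(0)=0$ and

$$\ell_0(X,Y):=V(X)-V(X^+)-W(Y)\ge0\quad\text{whenever }Y\le X. \tag{7}$$

We then choose $E$, take $g$ from Lemma 6, and set

$$w(c)=g(c-\hat c)-g(-\hat c).$$

The *loss* of a step is $\ell(X,Y)=V(X)-V(X^+)-g(Y)\ge0$. It vanishes if and only if $\ell_0(X,Y)=0$ and $Y\in E$. Along every path,

$$\sum_{t<T}g(Y_t)=V(X_0)-V(X_T)-\sum_{t<T}\ell(X_t,Y_t). \tag{8}$$

In both constructions there will be infinite paths with zero loss. By (8), it follows that $\mu=-g(-\hat c)$, and that a program is good if and only if its path has finite total loss.

## 6. Proof of Theorem 4

Now $0<\kappa<\theta<1$. Define $p>1$ by $\kappa^{p-1}=\theta$, so that $\kappa^p=\rho$. Put $m=\alpha(1-\rho)$ and

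$$V(X)=(X_+)^p,\qquad W(Y)=\begin{cases}(1-\rho)Y^p,&Y\ge0,\\-(1-\rho)(|Y|/m)^p,&Y\le0.\end{cases}$$

We check (7) and find the cases of equality for $Y\ne0$.

For $Y=0$, the inequality is clear. For $Y>0$, we have $\ell_0(Y,Y)=0$. Also $\partial_X\ell_0=V'(X)-\theta V'(X^+)>0$ for $X\ge Y$, because $X^+<X$. So equality holds only at $X=Y$.

For $Y=-mu$ with $u>0$, we have $X^+=\rho(X/\kappa)+(1-\rho)u$. By convexity,

$$V(X^+)\le\rho V(X/\kappa)+(1-\rho)V(u)=V(X)-W(Y),$$

with equality if and only if $X=\kappa u$.

Choose $h>0$ such that

$$h/\kappa<\bar Y,\qquad mh/\kappa<\hat c,\qquad \bar Y\notin\{h\kappa^j:\ j\in\mathbb Z\}. \tag{9}$$

Set

$$E=[-mh/\kappa,-mh]\cup[h,\bar Y],\qquad J=[h,h/\kappa],\qquad K=[\kappa h,h/\kappa].$$

Take $g$ analytic outside $E$. On $E$ we have $g''=W''\ne0$, so $g$ is not affine on any component of $R\setminus E$. Consequently,

$$\text{every level set of } g' \text{ is at most countable.} \tag{10}$$

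The steps with zero loss are exactly the following:

- **(I)** $X=Y=u\in[h,\bar Y]$, leading from $u$ to $\kappa u$;
- **(II)** $X=\kappa u$, $Y=-mu$ with $u\in J$, leading from $\kappa u$ to $u$.

Each $u\in J$ gives a cycle $u,\kappa u,u,\dots$ with zero loss, and $g(u)+g(-mu)=0$.

*Step 1. A path with finite total loss visits $K$ infinitely often.*

Every limit point of $(X_t,Y_t)$ is a step with zero loss. If all limit points were of type (I), we would have $\liminf g(Y_t)\ge g(h)>0$, contrary to (8). Hence $(X_t,X_{t+1})\to(\kappa u,u)$ along a subsequence, for some $u\in J$. At least one of $\kappa u$ and $u$ is an interior point of $K$.

*Step 2. For every $\epsilon>0$ and all sufficiently large $T$, any two points of $K$ can be joined in exactly $T$ steps with total loss less than $\epsilon$.*

Let $u\in J$ and let $v$ be close to $u$. By (9), the pair $(\kappa u,\alpha(\rho u-v))$ is a step, and it leads from $\kappa u$ to $v$. Its loss is a smooth nonnegative function of $(u,v)$ which vanishes at $v=u$. So the loss is at most $C(u-v)^2$, with $C$ independent of $u\in J$.

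Alternate such steps with steps of type (I), using equally spaced intermediate points. For large $N$, this joins any two points of $J$ in $2N$ steps with total loss $O(1/N)$, uniformly in the two points.

Every point of $K\setminus J$ leads into $J$ by a step of type (II), and is reached from $J$ by a step of type (I). Finally, the parity of the number of steps can be changed at no loss by using the step of type (I) from $h/\kappa\in J$ to $h\in J$. This proves the claim.

*Step 3. An optimal path starting in $K\cup\{\bar Y\}$ has zero loss at every step.*

Its total loss $L$ is finite. Suppose that $L>0$. By Step 1, there are arbitrarily large $T$ such that $X_T\in K$ and the loss before time $T$ exceeds $L/2$. By Step 2, for large $T$ we can reach the same point $X_T$ at time $T$ with loss less than $L/2$. If $X_0=\bar Y$, we first enter $K$ by steps of type (I).

Continue with the original tail. By (8), the new path strictly overtakes the old one, a contradiction.

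*Step 4. Every optimal path eventually has zero loss and stays in $G=\{\kappa h,h,h/\kappa\}$. It never visits $\bar Y$.*

By Steps 1 and 3, the path enters $K$ and has zero loss from then on. Steps with zero loss preserve both $G$ and $K\setminus G$. In $K\setminus G$, they force the cycle $u,\kappa u,u,\dots$ for some $u\in(h,h/\kappa)$.

Such a cycle is not optimal. Starting from $\kappa u$, its partial sums of $g$ are

$$g(-mu),\quad 0,\quad g(-mu),\quad 0,\quad\dots$$

Choose $v\in(h,u)$ close to $u$. Go from $\kappa u$ to $v$, and then remain on the cycle through $v$. With $B=g(\alpha(\rho u-v))$, the partial sums become

$$B,\quad B+g(v),\quad B,\quad B+g(v),\quad\dots$$

Since $v<u$ and $\rho>0$, the number $\alpha(\rho u-v)$ is greater than both $-mu$ and $-mv$. Hence $B>g(-mu)$ and $B+g(v)>0$. The new path strictly overtakes the cycle. Thus an optimal path eventually stays in $G$.

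If it visited $\bar Y$, then by Step 3 it would remain in $\{\bar Y\kappa^j:\ j\in\mathbb Z\}$. By (9), this set does not meet $G$.

*Step 5. Only countably many points $X_0$ admit an optimal path.*

By Step 4, an optimal path has a step of type (II) at some time $T\ge1$, with

$$(X_T,Y_T)\in\{(\kappa h,-mh),\ (h,-mh/\kappa)\}.$$

At this step, $-\hat c<Y_T<\min\{X_T,\bar Y\}$. Note also that $X_t>-\hat c$ for $t\ge1$, because $\theta>0$.

Define smooth functions $R_t$ near $X_t$ for $t=T,T-1,\dots,1$. Start with $R_T(X)=g(\alpha(\theta X-X_{T+1}))$. For $t<T$, put

$$R_t(X)=\begin{cases}g(X)+R_{t+1}(\kappa X),&\text{if }Y_t=X_t,\\ g(Y_t)+R_{t+1}(\theta X-Y_t/\alpha),&\text{if }Y_t<X_t.\end{cases}$$

In the first case, $-\hat c<X_t<\bar Y$ by Step 4. So in both cases the step used is feasible for $X$ near $X_t$. Therefore $R_t(X)$ is the sum of $g$ along a finite path from $X$ at time $t$ to $X_{T+1}$ at time $T+1$.

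By optimality, for $0\le t<T$, the point $Y_t$ locally maximizes

$$g(Y)+R_{t+1}(\theta X_t-Y/\alpha)$$

on $[-\hat c,\min\{X_t,\bar Y\}]$. Put $q_t=R_t'(X_t)$. For each $t<T$, one of the following holds, with the formula for $q_t$ omitted when $t=0$.

- $Y_t=X_t$. Then $X_t=X_{t+1}/\kappa$ and $q_t=g'(X_t)+\kappa q_{t+1}$.
- $Y_t<X_t$. Then $Y_t\in\{-\hat c,\bar Y\}$ or $g'(Y_t)=q_{t+1}/\alpha$. Moreover, $X_t=(X_{t+1}+Y_t/\alpha)/\theta$ and $q_t=\theta q_{t+1}$.

By (10), each pair $(X_{t+1},q_{t+1})$ has at most countably many predecessors. The pair $(X_T,q_T)=(X_T,\alpha\theta g'(Y_T))$ takes one of two values, and $T$ ranges over a countable set. Hence $X_0$ belongs to a fixed countable set. Theorem 4 is proved. □

## 7. Proof of Theorem 6

Now $0<\theta<1$, $\kappa<0$, $\kappa\ne-1$, $\rho<0$ and $\rho\ne-1$. Let $\nu\in\{1,-1\}$ be the sign of $1-\kappa^2$. Define

$$V(X)=\begin{cases}X,&\nu X\ge0,\\ \theta X,&\nu X\le0,\end{cases}\qquad W(Y)=V(Y)-V(\kappa Y).$$

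Thus $W(Y)=(1-\rho)Y$ for $\nu Y\ge0$, and $W(Y)=Y/\alpha$ for $\nu Y\le0$. For $Y\le X$,

$$\ell_0(X,Y)=\int_Y^X\big(V'(s)-\theta V'(\theta s-Y/\alpha)\big)\,ds.$$

Since $V'$ takes only the values $\theta$ and $1$, the integrand is nonnegative, and (7) holds. Apart from two values of $s$, the integrand vanishes exactly when $\nu s<0$ and $\nu(\theta s-Y/\alpha)>0$. Both of these inequalities hold at $s=Y$ if $\nu Y<0$, and the first fails there if $\nu Y>0$. Consequently:

- if $\nu Y>0$, then $\ell_0(X,Y)=0$ if and only if $X=Y$;
- if $\nu Y<0$, then $\ell_0(X,Y)=0$ if and only if $\nu X\le0\le\nu X^+$.

Choose $u_0$ close to zero with $\nu u_0>0$. We have

$$\kappa u_0-\alpha(\rho u_0-u_0)=\alpha(1-\kappa^2)u_0>0,\qquad u_0-\rho u_0\ne u_0.$$

Hence there is a nondegenerate closed interval $J$ around $u_0$ such that, for all $u,v\in J$,

$$\nu u>0,\qquad -\hat c<u<\bar Y,\qquad -\hat c<\alpha(\rho u-v)<\min\{\kappa u,\bar Y\},\qquad v-\rho u\notin J. \tag{11}$$

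We use Mycielski's theorem [21]: given countably many nowhere dense subsets of finite powers of $J$, there is a Cantor set in $J$ no tuple of distinct points of which belongs to any of them. Apply it to the nontrivial linear equations over the countable field $\mathbb Q(\rho)$. This gives a Cantor set in $J$ which is linearly independent over $\mathbb Q(\rho)$.

The space $Z$ embeds in any Cantor set. So there is a continuous injection $H:Z\to J$ whose image is linearly independent over $\mathbb Q(\rho)$. Set

$$L(\zeta)=\alpha\big(\rho H(\zeta)-H(f\zeta)\big),\qquad E=H(Z)\cup L(Z),\qquad \varphi=\hat c+H,\qquad \psi=\hat c+L.$$

Note that $\nu H>0>\nu L$. Define $g$ and $w$ as in Section 5. A step has zero loss if and only if it is of one of two types:

- **(I)** $X=Y\in H(Z)$;
- **(II)** $Y\in L(Z)$ and $\nu X\le0\le\nu X^+$.

By (11), for each $\zeta\in Z$ the formulas

$$X_{2k}=Y_{2k}=H(f^k\zeta),\qquad X_{2k+1}=\kappa H(f^k\zeta),\qquad Y_{2k+1}=L(f^k\zeta) \tag{12}$$

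define a path with zero loss. The corresponding Stiglitz production program is good and has consumption $c^\zeta$.

This program is also weakly maximal. Indeed, a competing program with the same initial stock and $x'(T)\ge x(T)$ has $X'_T\ge X_T$ by (6). Since $V$ is increasing, (8) shows that its utility is not larger. Theorem 3 now proves (i).

To prove (ii), consider any infinite path with zero loss. A step of type (I) leads to a point with $\nu X<0$, so it is followed by a step of type (II).

The point $X=0$ cannot occur. A step of type (II) from it would lead to $H(f\zeta)-\rho H(\zeta)$ for some $\zeta$. This point satisfies $\nu X>0$ and lies outside $J$ by (11), so no step with zero loss starts there. Hence every step of type (II) leads to a point with $\nu X>0$, and is followed by a step of type (I). The two types therefore alternate.

Suppose that two successive steps of type (I) start at $H(\zeta)$ and $H(\zeta')$, and that the step between them has $Y=L(\zeta'')$. Then

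$$\rho H(\zeta)-H(\zeta')=\rho H(\zeta'')-H(f\zeta'').$$

By linear independence, the measures

$$|\rho|\delta_\zeta+\delta_{\zeta'}\qquad\text{and}\qquad|\rho|\delta_{\zeta''}+\delta_{f\zeta''}$$

are equal, where $\delta_\zeta$ is the unit mass at $\zeta$. Since $|\rho|\notin\{0,1\}$, this forces $\zeta''=\zeta$ and $\zeta'=f\zeta$. Thus every infinite path with zero loss has the form (12) from its first step of type (I) onward.

Now take a good program, and suppose that $c(t_j+\cdot)$ converges pointwise, with $t_j\to\infty$. Its path is bounded, and its losses tend to zero. Passing to a subsequence, we may assume that $(X_{t_j+t},Y_{t_j+t})$ converges for each $t\ge-1$. The limit is a path with zero loss, and one of its steps at times $-1$ and $0$ is of type (I). This gives (ii). Theorem 6 is proved. □

## 8. Proof of Theorem 7

Here (A) is not assumed. Let $P$ be overtaking optimal. Then it is optimal, and hence good. Put

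$$s(t)=1-ey(t)-d\,ax(t),\qquad c_*=\liminf_{t\to\infty}c(t).$$

We first show that $\limsup_t s(t)\le0$. Otherwise, there is $\epsilon>0$ such that $s(t)\ge\epsilon$ for infinitely many $t$. Set $\delta=\epsilon/(ae)$. Since $\theta>0$, we can choose $\eta\in(0,1)$ with

$$\eta\epsilon\le\delta,\qquad \eta/a_i\le\theta\delta,\quad i=1,\dots,n.$$

Take $t$ with $s(t)\ge\epsilon$ and $c(t)+\eta\epsilon b_1>c_*$. Define $P'$ by following $P$ up to time $t$ and then using

$$y'(t)=y(t),\qquad z'(t)=dx(t)+\delta e,$$

$$y'(t+1)=y(t)+\eta\epsilon\, e(1),\qquad z'(t+1)=(1-\eta)z(t).$$

The labor constraint holds at time $t$ because $s(t)\ge\epsilon$. It holds at time $t+1$ because $1-ey(t)\ge\epsilon$ and $az(t)\le1-ey(t)$. Furthermore,

$$x'(t+1)=x(t)+\delta e\ge y'(t+1),\qquad x'(t+2)=x(t+1)+\theta\delta e-\eta z(t)\ge x(t+1).$$

From time $t+2$ onward, we can therefore use the controls of $P$ delayed by one period. For $T\ge t+2$,

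$$S_T(P')-S_T(P)=w(c(t)+\eta\epsilon b_1)-w(c(T-1)).$$

The upper limit of this expression is positive, a contradiction. Thus $\limsup_t s(t)\le0$.

By (1), $s(t)\ge ax(t+1)-ax(t)$, so the partial sums of $s$ are bounded below. Together with the previous conclusion, this gives $T^{-1}\sum_{t<T}|s(t)|\to0$. Also,

$$c(t)\le\hat c\sum_{i=1}^n(1+da_i)y_i(t)\le\hat c\,(1-s(t)).$$

Hence the averages of $(c(t)-\hat c)_+$ tend to zero. Since $P$ is good and $w$ is continuous and increasing, $\mu\le w(\hat c)$.

For the reverse inequality, take a type $i$ attaining the maximum in the definition of $\hat c$. The constant program $x(t)=y(t)=e(i)/(1+da_i)$ has consumption $\hat c$, so $\mu\ge w(\hat c)$. Theorem 7 is proved. □

In Sections 6 and 7, $g(0)<W(0)=0$, and so $\mu>w(\hat c)$. For those utility functions, there is no overtaking optimal program from any initial stock. In particular, "optimal" cannot be replaced by "overtaking optimal" in Theorem 3.

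## 9. Conclusions

For the RSS model with a dominant type of machine in the sense of (A), the existence of optimal programs for all utility functions is decided by the inequality $a_\sigma(1-d)\le1$. Above this threshold, existence can fail for smooth utility functions, but it is restored by all but countably many nonnegative linear perturbations. Below it, under the restrictions of Theorem 6, optimal programs can follow any continuous dynamics on a Cantor set. We have not classified the technologies which violate (A). For them, our only result is the necessary condition for overtaking optimality in Theorem 7.
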